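\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{E}}
\newcommand{\Bad}{\mathcal{B}}

\begin{document}
\title[Sharp convergence rates for SGEM]{Sharp energy-independent convergence rates for stochastic gradient with energy and momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case behavior of SGEM, the stochastic gradient method with energy and momentum of Liu and Tian [arXiv: 2208.02208], on smooth nonconvex problems. The known estimate involves a negative moment of the energy variable, and we show that it grows exponentially in the number of steps whenever the gradient noise persists. We replace it by a bound that involves neither the energy nor the dimension and does not require bounded gradients. For nonnegative losses that are initially at most $M$, noise variance $\sigma^2$, learning rate $\eta\lesssim 1/L$, energy shift $c\gtrsim M$ and any fixed momentum factor, the smallest squared gradient norm among $T$ iterates has worst-case expectation of exact order
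$\min\{LM,\ M/(\eta T)+L\eta\sigma^2+M\sigma^2/c\}$.
In particular, with a tuned learning rate, SGEM attains the $O(1/\sqrt T)$ rate of SGD if and only if $c$ is at least of order $\sqrt T$. The restriction on $\eta$ is also shown to be necessary.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns energy-adaptive gradient methods for the nonconvex stochastic problem
\begin{equation}\label{opt}
\min_{\theta\in\R^n} f(\theta):=\E_\xi[f(\theta;\xi)],
\end{equation}
where $\nabla f$ is $L$-Lipschitz and $f^*=\inf f$ is finite. For iterates $\theta_1,\theta_2,\dots$ we write
$$
\G_T=\min_{1\le t\le T}\|\nabla f(\theta_t)\|^2,\qquad \Delta=f(\theta_1)-f^*.
$$

The benchmark for (\ref{opt}) is stochastic gradient descent (SGD). With gradient variance $\sigma^2$ and learning rate $\eta\le 1/L$, it satisfies \cite{GL13}
\begin{equation}\label{sgd}
\E[\G_T]=O\Big(\frac{\Delta}{\eta T}+L\eta\sigma^2\Big),
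\end{equation}
and a bound of the same form holds with momentum \cite{LGY20}. Tuning $\eta$ gives the rate $O(1/\sqrt T)$, which is optimal for bounded-variance gradient oracles in high dimension \cite{AC+23}.

AEGD \cite{LT20} multiplies the learning rate by a decreasing energy variable $r_t$, which is meant to track $\sqrt{f(\theta_t)+c}$ for a constant shift $c$. SGEM \cite{LT22} adds momentum to this scheme. Its main convergence result \cite[Theorem 3]{LT22} assumes bounded stochastic gradients and bounded sampled function values, and states that for $\epsilon\in(0,1)$,
\begin{equation}\label{old}
\E[\G_T^{1-\epsilon}]\le\Big(\frac{C_1+C_2n+C_3\sigma\sqrt{nT}}{\eta T}\Big)^{1-\epsilon}\,
\E\Big[(\min_i r_{T,i})^{1-1/\epsilon}\Big]^{\epsilon}.
\end{equation}
This gives a rate only if the last factor is controlled. Liu and Tian bound the energy from below in the absence of noise, under a condition that forces the momentum factor to be less than $1/n$. They name the dependence on $r_T$ as a limitation, and conjecture that for $\eta$ below some threshold, $r_T$ has a positive limit or decays more slowly than $1/\sqrt T$.

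Two questions are therefore left open: (i) how does the energy behave under noise? (ii) what is the rate of SGEM in terms of the problem data and the hyperparameters alone? We answer both, without modifying the algorithm.
\begin{itemize}
\item Under persistent noise, $\min_i r_{T,i}$ decays exponentially for every $\eta>0$. In that case the conjecture fails and the right side of (\ref{old}) tends to infinity (Theorem \ref{thm:decay}). Without noise and for small $\eta$, the energy has a dimension-free lower bound for every momentum factor (Theorem \ref{thm:energy}).
\item Our main result (Theorem \ref{thm:main}) is that, for nonnegative losses and $\eta\lesssim 1/L$,
$$
\E[\G_T]=O\Big(\frac{\Delta}{\eta T}+L\eta\sigma^2+\frac{f(\theta_1)\sigma^2}{c}\Big).
$$
This is (\ref{sgd}) with one extra term. It does not involve $r_T$ or $n$, it has no loss in the exponent, and it needs no bound on the gradients. The sampled loss has to be bounded above only at the initial point.
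\item In the worst case each of the three terms is attained, and the restriction on $\eta$ cannot be removed (Theorem \ref{thm:lower}).
\end{itemize}

{\bf Related works.}
The closest work is \cite{LT22}. The stochastic estimates for AEGD \cite{LT20} and AEGDM \cite{LT22b} also depend on the energy. Zhang, Moya and Lin \cite{ZML24} prove, for a scalar energy without momentum, a probability bound containing $\E[1/r_T]$. They also bound $\E[r_T]$ from below when $\eta=O(1/T)$. They observe, without a quantitative result, that a large shift makes their method resemble SGD, and they recommend a larger shift or batch to slow the decay of the energy. Theorems \ref{thm:main} and \ref{thm:lower} quantify both remedies for SGEM.

For exact gradients and a scalar energy, positive lower bounds on the energy are proved in \cite{LT20,LT22c,FL25}, and Feng and Liu \cite{FL25} obtain an $O(1/T)$ rate by taking $c$ large. These works compare the loss of energy with the decrease of $\sqrt{f+c}$. Our Lemma \ref{lem:path} adapts that comparison to noisy, element-wise updates with momentum. Relaxed schemes \cite{LSZ23,ZML24} and the NGN step size \cite{OX24} refresh the energy from the current loss, so they are different algorithms from the one studied here.

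We use several tools from the analysis of AdaGrad and Adam: comparison with a predictable step size \cite{WWB20}, unrolling of the momentum \cite{DBBU22}, and stopping times in place of gradient bounds \cite{FRCS23}. Placing the noise in a new coordinate at each step, as in one of our examples, is an idea from the lower bounds for SGD of Drori and Shamir \cite{DS20}.

Section \ref{review} recalls the algorithm, and Section \ref{noise} explains informally where the extra term comes from. Section \ref{results} states the results and outlines the arguments. The remaining proofs are given in full in the appendices.

{\bf Notation.} The Euclidean norm is $\|\cdot\|$, the $i$-th entry of $\theta_t$ is $\theta_{t,i}$, and $e_i$ is the $i$-th basis vector. We write $\E_t$ for the expectation conditional on $\xi_1,\dots,\xi_{t-1}$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the momentum factor $\beta$ and on the number $\kappa$ in (\ref{kappa}).

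\section{Review of SGEM}\label{review}

Given $\eta>0$, $\beta\in[0,1)$, a shift $c$ and a point $\theta_1$, SGEM sets $m_0=0$ and $r_{1,i}=\sqrt{f(\theta_1;\xi_1)+c}$. With $g_t=\nabla f(\theta_t;\xi_t)$, it iterates
\begin{subequations}\label{sgem}
\begin{align}
&m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad
v_t=\frac{m_t}{2(1-\beta^t)\sqrt{f(\theta_t;\xi_t)+c}},\\
&r_{t+1,i}=\frac{r_{t,i}}{1+2\eta v_{t,i}^2},\qquad
\theta_{t+1,i}=\theta_{t,i}-2\eta r_{t+1,i}v_{t,i}.
\end{align}
\end{subequations}
The case $\beta=0$ is element-wise stochastic AEGD, to which all our results also apply. Each $r_{t,i}$ is positive and nonincreasing in $t$.

We set $s_t=f(\theta_t;\xi_t)+c$ and write the bias-corrected momentum as
\begin{equation}\label{weights}
u_t:=\frac{m_t}{1-\beta^t}=\sum_{j=1}^t w_{t,j}g_j,\qquad w_{t,j}=\frac{(1-\beta)\beta^{t-j}}{1-\beta^t},
\end{equation}
with $0^0=1$. The weights satisfy
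\begin{equation}\label{wprop}
\sum_{j\le t}w_{t,j}=1,\qquad w_{t,t}\ge 1-\beta,\qquad w_{t,k}\le\sum_{j\le k}w_{t,j}\le\beta^{t-k}\quad(k\le t).
\end{equation}

\section{SGEM with noise}\label{noise}

This section is heuristic and is not used in the proofs. Take $n=1$, $\beta=0$ and exact function values, and let $f$ have constant slope $\varepsilon$. For small $\eta$, the averaged dynamics of $F=\sqrt{f+c}$ and $r$ are
$$
\dot F=-\frac{r\varepsilon^2}{2F^2},\qquad \dot r=-\frac{r(\varepsilon^2+\sigma^2)}{2F^2}.
$$
So each unit of decrease in $F$ costs $1+\sigma^2/\varepsilon^2$ units of energy, however small $\eta$ is. The initial energy $\sqrt{M+c}$ pays for a descent from $f=M$ to $f=0$ only if
$$
\varepsilon^2\ge\sigma^2\big(\sqrt{1+M/c}-1\big).
$$
For $c\ge M$ the right side is of order $M\sigma^2/c$. On gentler slopes the energy runs out first. The results below show that, up to constants, this is the only price of using the energy.

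\section{Theoretical results}\label{results}

We first describe the energy, then give the convergence rate, and finally show that the rate is sharp. The standing hypotheses are as follows.

\begin{assumption}\label{asp}
The point $\theta_1$ is deterministic, $c>0$, and:
\begin{enumerate}
\item ({\bf Smoothness}) $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.
\item ({\bf Independent samples}) $\xi_1,\xi_2,\dots$ are independent copies of $\xi$.
\item ({\bf Unbiasedness and variance}) $f(\theta;\xi)$ is measurable, and is $C^1$ in $\theta$. For every $\theta$,
$$
\E[\nabla f(\theta;\xi)]=\nabla f(\theta),\qquad \E[\|\nabla f(\theta;\xi)-\nabla f(\theta)\|^2]\le\sigma^2.
$$
\item ({\bf Nonnegative losses}) $f(\theta;\xi)\ge0$ for all $\theta,\xi$, and $f(\theta_1;\xi)\le M$ for all $\xi$.
\end{enumerate}
\end{assumption}

We fix a number $\kappa>0$ such that
\begin{equation}\label{kappa}
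M\le\kappa c.
\end{equation}
Every $c>0$ is allowed, with $\kappa=M/c$. The single value $\kappa=1$ covers all $c\ge M$.

\begin{remark}
Nonnegativity is a normalization. If $f(\theta;\xi)+c\ge a>0$, then replacing $(f,c)$ by $(f+c-a,a)$ does not change the iterates. Thus the bounds $a\le f(\theta;\xi)+c\le B$ used in \cite{LT22} correspond to $\kappa=B/a$. We do require identically distributed samples and two-sided smoothness, and we impose the lower bound and the variance bound at every $\theta$, not just along the iterates.
\end{remark}

\subsection{Behavior of the energy}

The first result is stated under the boundedness hypotheses of (\ref{old}).

\begin{theorem}[Exponential decay under noise]\label{thm:decay}
In addition to Assumption \ref{asp}, suppose that $\|g_t\|_\infty\le G_\infty$, $s_t\le B$ and $\E_t[\|g_t-\nabla f(\theta_t)\|^2]\ge\sigma_0^2>0$ for all $t$. For any $\eta>0$, put
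$$
\lambda=\frac{\eta(1-\beta)^2\sigma_0^2}{n(2B+\eta G_\infty^2)}.
$$
Then $\limsup_{T\to\infty}T^{-1}\log\min_i r_{T,i}\le-\lambda$ almost surely, and for $\epsilon\in(0,1)$,
$$
\E\Big[(\min_i r_{T,i})^{1-1/\epsilon}\Big]^{\epsilon}\ge\big(B^{-1/2}e^{\lambda(T-1)}\big)^{1-\epsilon}.
$$
\end{theorem}

\begin{remark}
This is compatible with the slow decay seen in the experiments of \cite{LT22}: $\lambda$ is tiny for large $n$, and the noise may fade during training. It does show that a rate under persistent noise cannot be obtained by estimating the last factor of (\ref{old}) with $\eta$ and $c$ fixed.
\end{remark}

\begin{proof}
By (\ref{wprop}), $\|u_t\|_\infty\le G_\infty$ and $\E_t[\|u_t\|^2]\ge(1-\beta)^2\sigma_0^2$. Applying $\log(1+x)\ge x/(1+x)$ with $x=\eta u_{t,i}^2/(2s_t)$ gives
$$
\log\min_i r_{T,i}\le\frac1n\sum_i\log r_{T,i}\le\frac12\log B-\frac{\eta}{n(2B+\eta G_\infty^2)}\sum_{t<T}\|u_t\|^2.
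$$
The first claim follows from the strong law for bounded martingale differences. The second follows by taking expectations and using Jensen's inequality for the exponential.
\end{proof}

\begin{theorem}[Lower bound without noise]\label{thm:energy}
Under Assumption \ref{asp} with $\sigma=0$, if
$$
\eta L\le\gamma_0:=\frac{1-\beta}{64(1+\kappa)^{3/2}},
$$
then almost surely $r_{t,i}\ge\sqrt c/2$ for all $t$ and $i$.
\end{theorem}

\begin{remark}
The corresponding condition in \cite[Theorem 2]{LT22} forces $\eta=O(1/n)$ and $\beta<1/n$. Theorem \ref{thm:energy}, proved in Appendix \ref{app:energy}, covers the default value $\beta=0.9$ in every dimension.
\end{remark}

\subsection{Convergence analysis}

\begin{theorem}[Energy-independent rate]\label{thm:main}
There are $\gamma\in(0,\gamma_0]$ and $C$, depending only on $\beta$ and $\kappa$, such that under Assumption \ref{asp}, for all $0<\eta\le\gamma/L$ and $T\ge1$,
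\begin{equation}\label{main}
\E\Big[\min_{1\le t\le T}\|\nabla f(\theta_t)\|^2\Big]\le C\Big(\frac{\Delta}{\eta T}+L\eta\sigma^2+\frac{f(\theta_1)\sigma^2}{c}\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:rate}
(i) If $c\ge M/(\eta L)$, we may take $\kappa=1$, and (\ref{main}) reduces to the SGD bound (\ref{sgd}). With such $c$ and $\eta=\min\{\gamma/L,\sqrt{\Delta/(L\sigma^2T)}\}$,
$$
\E[\G_T]\le C\Big(\frac{L\Delta}{T}+\sigma\sqrt{\frac{L\Delta}{T}}\Big),
$$
where $C$ depends only on $\beta$.\\
(ii) Alternatively, keep $c$ fixed, take $\eta=\gamma/L$, and use minibatches of size $\lceil C\sigma^2/\varepsilon^2\rceil$. Then $\E[\G_T]\le\varepsilon^2$ after $\lceil CL\Delta/\varepsilon^2\rceil$ steps. Both choices use $O(\varepsilon^{-4})$ samples.
\end{remark}

We outline the argument here. The full proof is in Appendix \ref{app:main}.

\begin{proof}[Outline of the proof]
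By Theorem \ref{thm:decay}, the energy cannot be kept large up to time $T$. We show instead that a small gradient has already been seen by the time it runs out. Rescale so that $\eta=c=1$, and put $p_t=\nabla f(\theta_t)$ and $\zeta_t=g_t-p_t$. Stop at the first time $N$ after which the gradient is small, the accumulated noise is large, or some $r_{t,i}$ is below $1/4$. A descent estimate gives $\E[\sum_{t\le N}\|p_t\|^2]\le C\Delta$.

If we stop because $\sum_{t\le N}\|\zeta_t\|^2>\gamma$, then
$$
\G_T\le\gamma^{-1}\sum_{t\le N}\|p_t\|^2\|\zeta_t\|^2,
$$
and the right side has mean at most $C\sigma^2\Delta$.

If the accumulated noise is small, the energy can run out only when sampled losses fall well below the decrease of $f$ that is still to come. Since the samples are nonnegative, such a discrepancy must be produced by gradient noise along a segment. So either it is unlikely or the path is long, and a long path with a bounded decrease of $f$ contains a small gradient.
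\end{proof}

\subsection{Sharpness of the rate}

For given $\eta,c,\beta$, let $\W_T$ be the supremum of $\E[\G_T]$ over all dimensions and all problems satisfying Assumption \ref{asp} with constants $L,M>0$ and $\sigma\ge0$. Since $\|\nabla f(\theta_1)\|^2\le2Lf(\theta_1)$, we always have $\W_T\le2LM$.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $M\le\kappa c$. For all $\eta>0$ and $T\ge1$,
\begin{equation}\label{lower}
\W_T\ge\frac1C\min\Big\{LM,\ \frac{M}{\eta T}+L\eta\sigma^2+\frac{M\sigma^2}{c}\Big\}.
\end{equation}
If $\eta L\ge32/(1-\beta)$, then $\W_T\ge LM/C$ for every $T$, even when $\sigma=0$.
\end{theorem}

\begin{remark}
(i) Since $\Delta\le f(\theta_1)\le M$, Theorems \ref{thm:main} and \ref{thm:lower} determine $\W_T$ up to constants whenever $\eta L\le\gamma$. They also give
$$
\inf_{\eta>0}\W_T\asymp\min\Big\{LM,\ \frac{LM}{T}+\sigma\sqrt{\frac{LM}{T}}+\frac{M\sigma^2}{c}\Big\}.
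$$
For fixed $c$ and $\sigma>0$, no choice of $\eta=\eta(T)$ makes the worst-case error tend to zero. Among shifts $c\ge M/\kappa$, the rate $O(1/\sqrt T)$ is attainable exactly when $c=\Omega(\sqrt T)$.\\
(ii) The last statement of the theorem shows that unconditional energy stability does not yield a dimension-free rate for large learning rates.\\
(iii) The examples are given in Appendix \ref{app:lower}. All have bounded stochastic gradients, and the one for $M\sigma^2/c$ is one-dimensional.
\end{remark}

\section{Conclusion}

For learning rates below a constant multiple of $1/L$, the worst-case error of SGEM is that of SGD plus a term of order $M\sigma^2/c$. The shift $c$, introduced to make a square root well defined, thus limits the attainable accuracy, and it should be chosen together with the batch size and the number of steps.

We have not optimized the dependence of the constants on $\beta$ and $\kappa$, and our bounds do not show a benefit from momentum. The exact step size threshold between $\gamma/L$ and $32/((1-\beta)L)$ remains open. It is also natural to ask whether the extra term is smaller when the noise is spread evenly over many coordinates.

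\appendix

\section{Proof of Theorem \ref{thm:energy}}\label{app:energy}

The following normalization and notation are used in all three appendices. Put $\bar f(x;\xi)=c^{-1}f(\sqrt{\eta c}\,x;\xi)$. Substitution in (\ref{sgem}) shows that $(\theta_t/\sqrt{\eta c},\,r_t/\sqrt c)$ is the SGEM sequence for $\bar f$ with learning rate and shift equal to $1$. The quantities $L,\sigma^2,M,\Delta,\G_T$ become
$$
\eta L,\quad \eta\sigma^2/c,\quad M/c,\quad \Delta/c,\quad \eta\G_T/c.
$$
Theorems \ref{thm:energy}--\ref{thm:lower} are invariant under this change, so \emph{we assume $\eta=c=1$ from now on}. Let
$$
R=\sqrt{1+\kappa},\qquad b=\frac1{1-\beta},\qquad\text{so that}\quad M\le R^2-1,\quad \gamma_0=\frac1{64bR^3}.
$$
Write $f_t=f(\theta_t)$, $p_t=\nabla f(\theta_t)$, $\zeta_t=g_t-p_t$ and $Z_N=\sum_{t\le N}\|\zeta_t\|^2$. Regarding $r_t$ as a diagonal matrix, set
$$
h_t=\frac{r_{t+1}}{\sqrt{s_t}},\qquad d_t=\theta_{t+1}-\theta_t=-h_tu_t,\qquad q_t=u_t^\top h_tu_t.
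$$
Since $s_t\ge1$ and $1\le r_{1,i}\le R$, we have $0<h_{t,i}\le r_{t+1,i}\le R$ and $\|d_t\|^2\le Rq_t$. The energy update reads
\begin{equation}\label{rdrop}
r_{t,i}-r_{t+1,i}=\frac{r_{t,i}u_{t,i}^2}{2s_t+u_{t,i}^2}=\frac{h_{t,i}u_{t,i}^2}{2\sqrt{s_t}}\le\frac{q_t}{2\sqrt{s_t}}.
\end{equation}
Smoothness gives the standard inequality
\begin{equation}\label{self}
\|p_t\|^2\le2L(f_t-f^*)\le2Lf_t.
\end{equation}
We split the momentum as
$$
u_t=p_t+\ell_t+z_t,\qquad \ell_t=\sum_{j\le t}w_{t,j}(p_j-p_t),\qquad z_t=\sum_{j\le t}w_{t,j}\zeta_j.
$$
By (\ref{wprop}), $\|\ell_t\|\le L\sum_{k<t}\beta^{t-k}\|d_k\|$ and $\|z_t\|^2\le\sum_{j\le t}\beta^{t-j}\|\zeta_j\|^2$. Young's convolution inequality then gives, for every $N$,
\begin{equation}\label{lz}
\sum_{t\le N}\|\ell_t\|^2\le b^2L^2\sum_{t\le N}\|d_t\|^2,\qquad \sum_{t\le N}\|z_t\|^2\le bZ_N.
\end{equation}
Finally, let $W_j=\sum_{t\ge j}w_{t,j}$. These numbers are deterministic and at most $b$.

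The next lemma holds along each sample path.

\begin{lemma}\label{lem:path}
Let $N\ge1$, $L\le\gamma_0$ and $Z_N\le\gamma_0$. Define
$$
\Bad=\{t\le N:\ f(\theta_t;\xi_t)<f_t-f_{N+1}-\tfrac12\}.
$$
\begin{enumerate}[label=(\roman*)]
\item $f_t\le R^2$ for $t\le N+1$, and $\|g_t\|\le1$, $\|u_t\|\le1$ for $t\le N$.
\item If $1\notin\Bad$, then $\min_ir_{N+1,i}\ge\frac12-\frac12\sum_{t\in\Bad}q_t$.
\item If $\min_ir_{N+1,i}<\frac14$, then $1\in\Bad$ or $\sum_{t\in\Bad}\|p_t\|^2\ge\frac1{12R}$.
\item If $\min_ir_{N,i}\ge\frac14$, then $\sum_{t\le N}\|p_t\|\|d_t\|\le7R^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $u_t^\top d_t=-q_t$, smoothness gives
$$
|f_{t+1}-f_t+q_t|\le\delta_t:=(\|\ell_t\|+\|z_t\|)\|d_t\|+\tfrac L2\|d_t\|^2.
$$
Let $Q=\sum_{t\le N}q_t$ and $x=Q/R^2$. By (\ref{lz}) and the Cauchy--Schwarz inequality,
$$
\sum_{t\le N}\delta_t\le(b+\tfrac12)LRQ+\sqrt{bRZ_NQ}\le\frac x{32}+\frac{\sqrt x}8\le\frac14\max\{1,x\}.
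$$
As $f_{N+1}\ge0$ and $f_1\le R^2-1$, we get $R^2x\le R^2-1+\frac14\max\{1,x\}$. This is impossible if $x>1$. Hence
\begin{equation}\label{Qb}
Q\le R^2,\qquad \sum_{t\le N}\delta_t\le\tfrac14.
\end{equation}

(i) By (\ref{Qb}), $f_t\le f_1+\frac14\le R^2$. By (\ref{self}), $\|g_t\|\le\sqrt{2\gamma_0}R+\sqrt{\gamma_0}\le1$. The vector $u_t$ is a convex combination of $g_1,\dots,g_t$.

(ii) Put $\Lambda_t=\frac14+\sum_{j=t}^Nq_j$, so that $\Lambda_{N+1}=\frac14$. For $t\le N$ with $t\notin\Bad$, (\ref{Qb}) gives $s_t\ge f_t-f_{N+1}+\frac12\ge\Lambda_t$. Therefore
$$
\frac{q_t}{2\sqrt{s_t}}\le\frac{\Lambda_t-\Lambda_{t+1}}{2\sqrt{\Lambda_t}}\le\sqrt{\Lambda_t}-\sqrt{\Lambda_{t+1}}.
$$
For $t\in\Bad$ we use $s_t\ge1$. Summing (\ref{rdrop}) yields
$$
r_{1,i}-r_{N+1,i}\le\sqrt{\Lambda_1}-\frac12+\frac12\sum_{t\in\Bad}q_t.
$$
If $1\notin\Bad$, then $r_{1,i}=\sqrt{s_1}\ge\sqrt{\Lambda_1}$, and (ii) follows.

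(iii) If $1\notin\Bad$, then (ii) gives $\sum_{t\in\Bad}q_t>\frac12$. We have $q_t\le3R(\|p_t\|^2+\|\ell_t\|^2+\|z_t\|^2)$. So by (\ref{lz}) and (\ref{Qb}),
$$
\sum_{t\in\Bad}\|p_t\|^2\ge\frac1{6R}-b^2\gamma_0^2R^3-b\gamma_0\ge\frac1{12R}.
$$

(iv) For $t\le N$, (i) gives $r_{t+1,i}\ge\frac23r_{t,i}\ge\frac16$. Hence
$$
\|u_t\|\|d_t\|\le R\|u_t\|^2/\sqrt{s_t}\le6Rq_t.
$$
Thus $\|p_t\|\|d_t\|\le6Rq_t+\delta_t$, and we conclude by (\ref{Qb}).
\end{proof}

Now let $\sigma=0$. The gradients are continuous, so almost surely $f(\cdot;\xi_t)-f$ is constant for every $t$. Then for $t\le N$,
$$
f(\theta_t;\xi_t)\ge f(\theta_t;\xi_t)-f(\theta_{N+1};\xi_t)=f_t-f_{N+1}.
$$
So $\Bad$ is empty and $Z_N=0$ for every $N$. Lemma \ref{lem:path}(ii) proves Theorem \ref{thm:energy}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

If $\sigma^2>L$, then $\G_T\le2Lf_1\le2\sigma^2f_1$ by (\ref{self}), and (\ref{main}) holds. We therefore assume
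$$
\sigma^2\le L\le\gamma\le\gamma_0,
$$
where $\gamma$ will be fixed in Lemma \ref{lem:descent}.

To control the set $\Bad$, define
$$
Y(\theta;\xi)=\sup\big\{\|\theta-y\|^{-2}:\ f(y)<f(\theta)-f(\theta;\xi)-\tfrac12\big\},
$$
with $\sup\emptyset=0$. The supremum may be restricted to rational $y$, so $Y$ is measurable.

\begin{lemma}\label{lem:Y}
For every $\theta$, $\E[Y(\theta;\xi)]\le64\sigma^2f(\theta)$.
\end{lemma}

\begin{proof}
For integers $k\ge0$, consider the event and the deterministic set
$$
A_k=\Big\{\frac k4\le f(\theta;\xi)<\frac{k+1}4\Big\},\qquad U_k=\Big\{y:\ f(y)<f(\theta)-\frac k4-\frac12\Big\}.
$$
On $A_k$ we have $Y(\theta;\xi)\le\sup_{y\in U_k}\|\theta-y\|^{-2}$. Since $f\ge0$, the set $U_k$ is empty unless $k<4f(\theta)-2$. So at most $4f(\theta)$ of these sets are nonempty.

Fix $y\in U_k$, let $y_\tau=y+\tau(\theta-y)$, and put
\begin{align*}
X&=[f(\theta)-f(y)]-[f(\theta;\xi)-f(y;\xi)]\\
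&=\int_0^1\big(\nabla f(y_\tau)-\nabla f(y_\tau;\xi)\big)^\top(\theta-y)\,d\tau.
\end{align*}
The variance bound gives $\E[X^2]\le\sigma^2\|\theta-y\|^2$. Since $f(y;\xi)\ge0$, on $A_k$ we have $X>\frac k4+\frac12-\frac{k+1}4=\frac14$. By Chebyshev's inequality,
$$
\PP(A_k)\,\|\theta-y\|^{-2}\le16\sigma^2.
$$
Take the supremum over $y\in U_k$ and sum over $k$.
\end{proof}

Let $N$ be the largest $k\in\{0,\dots,T\}$ such that, for all $1\le t\le k$,
\begin{equation}\label{stop}
(L+f_t)\sigma^2\le\gamma\|p_t\|^2,\qquad Z_{t-1}\le\gamma,\qquad \min_ir_{t,i}\ge\tfrac14.
\end{equation}
The event $\{t\le N\}$ is determined by $\xi_1,\dots,\xi_{t-1}$. This includes $t=1$: although $r_1$ depends on $\xi_1$, the last condition then always holds. Set
$$
P=\sum_{t\le N}\|p_t\|^2,\qquad \Pi=\E[P],\qquad V=P+Z_N.
$$
Lemma \ref{lem:path}(i), applied with $t-1$ in place of $N$ when $t\ge2$, shows that
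\begin{equation}\label{pre}
f_t\le R^2\quad\text{and}\quad\|g_j\|\le1\ \ (j<t)\qquad\text{on }\{t\le N\}.
\end{equation}
In particular $\Pi<\infty$. Conditioning each summand on the past and using the first condition in (\ref{stop}), we obtain
\begin{equation}\label{moments}
\begin{gathered}
\E[LV]\le2\gamma\Pi,\qquad \E\Big[\sum_{t\le N}f_t\|\zeta_t\|^2\Big]\le\gamma\Pi,\\
\E\Big[\sum_{t\le N}\|p_t\|^2\|\zeta_t\|^2\Big]\le\sigma^2\Pi.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:descent}
If $\gamma$ is small enough in terms of $\beta$ and $\kappa$, then $\Pi\le18R\Delta$ and $\E[f_{N+1}]\le2f_1$.
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $\gamma$. By (\ref{wprop}),
\begin{equation}\label{ud}
\sum_{t\le N}\|u_t\|^2\le b\sum_{t\le N}\|g_t\|^2\le2bV,\qquad \sum_{t\le N}\|d_t\|^2\le2bR^2V.
\end{equation}
We have $\|\theta_t-\theta_j\|\le\sum_{l=j}^{t-1}\|d_l\|$. Grouping terms by $k=t-j$ and using the Cauchy--Schwarz inequality,
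\begin{equation}\label{lag}
\sum_{j\le N}\sum_{t=j}^{N+1}\beta^{t-j}\|\theta_t-\theta_j\|\|\zeta_j\|\le\sum_{k\ge0}k\beta^k\Big(Z_N\sum_{t\le N}\|d_t\|^2\Big)^{1/2}\le CV.
\end{equation}
Sum the inequality $f_{t+1}-f_t\le-p_t^\top h_tu_t+\frac L2\|d_t\|^2$ over $t\le N$. The terms containing $\ell_t$ or $\|d_t\|^2$ are bounded by (\ref{lz}) and (\ref{ud}), which gives
\begin{equation}\label{desc}
f_{N+1}-f_1\le-\sum_{t\le N}p_t^\top h_tp_t-\sum_{t\le N}p_t^\top h_tz_t+CLV.
\end{equation}

On $\{t\le N\}$ we have
$$
h_{t,i}\ge\tfrac14s_t^{-1/2}\big(1+\tfrac12\|u_t\|^2\big)^{-1}.
$$
On the same event, (\ref{pre}) gives $\E_t[s_t]=1+f_t\le2R^2$ and $\E_t[\|g_t\|^2]\le2LR^2+\sigma^2\le1$, hence $\E_t[\|u_t\|^2]\le1$. The function $(x,y)\mapsto x^{-1/2}y^{-1}$ is convex on $(0,\infty)^2$. By Jensen's inequality $\E_t[h_{t,i}]\ge1/(9R)$, and so
\begin{equation}\label{gain}
\E\Big[\sum_{t\le N}p_t^\top h_tp_t\Big]\ge\frac{\Pi}{9R}.
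\end{equation}

Next write $\sum_{t\le N}p_t^\top h_tz_t=S_1+S_2+S_3+S_4$, where, with all sums over $1\le j\le t\le N$,
\begin{align*}
S_1&=\sum w_{t,j}\,p_t^\top(h_t-r_{t+1})\zeta_j,&
S_2&=\sum w_{t,j}\,(p_t-p_j)^\top r_{t+1}\zeta_j,\\
S_3&=\sum w_{t,j}\,p_j^\top(r_{t+1}-r_j)\zeta_j,&
S_4&=\sum w_{t,j}\,p_j^\top r_j\zeta_j.
\end{align*}

For $S_1$, we have $h_t-r_{t+1}=-\omega_tr_{t+1}$ with $\omega_t=1-s_t^{-1/2}$. Since $\omega_t^2\le s_t-1$, we have $\E_t[\omega_t^2]\le f_t$. The terms with $j=t$ contribute at most $R\sqrt\gamma\,\Pi$ to $\E|S_1|$, because
$$
\E_t[\omega_t\|\zeta_t\|]\le\sigma\sqrt{f_t}\le\sqrt\gamma\,\|p_t\|\qquad\text{on }\{t\le N\}.
$$
After applying $\E_t$, the terms with $j<t$ contribute at most
$$
R\,\E\Big[\sum_{j<t\le N}\beta^{t-j}\|p_t\|\sqrt{f_t}\,\|\zeta_j\|\Big].
$$
Smoothness and (\ref{self}) give $\sqrt{f_t}\le\sqrt{f_j}+\sqrt{L/2}\,\|\theta_t-\theta_j\|$. Also $\|p_t\|\le\sqrt{2L}R$ for $t\le N$. Hence
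$$
\|p_t\|\sqrt{f_t}\le\|p_t\|\sqrt{f_j}+RL\|\theta_t-\theta_j\|.
$$
The Cauchy--Schwarz inequality, (\ref{lag}) and (\ref{moments}) now yield
$$
\E|S_1|\le R\sqrt\gamma\,\Pi+Rb\sqrt{\Pi\cdot\gamma\Pi}+C\,\E[LV]\le C\sqrt\gamma\,\Pi.
$$

For $S_2$, (\ref{lag}) gives $|S_2|\le CLV$.

For $S_3$, the first equality in (\ref{rdrop}) gives $r_{k,i}-r_{k+1,i}\le R|u_{k,i}|$. Hence
\begin{align*}
|S_3|&\le R\sum_{j\le k\le t\le N}\beta^{t-j}\|p_j\|\|\zeta_j\|\|u_k\|\\
&\le Rb^2\Big(\sum_{j\le N}\|p_j\|^2\|\zeta_j\|^2\Big)^{1/2}(2bV)^{1/2}.
\end{align*}
By (\ref{moments}) and $\sigma^2\le L$, we get $\E|S_3|\le C(\sigma^2\Pi\,\E[V])^{1/2}\le C\sqrt\gamma\,\Pi$.

Finally, $S_4=S_4'-S_4''$, where
$$
S_4'=\sum_{j\le N}W_j\,p_j^\top r_j\zeta_j,\qquad S_4''=\sum_{j\le N}\Big(\sum_{t>N}w_{t,j}\Big)p_j^\top r_j\zeta_j.
$$
In $S_4'$, the terms with $j\ge2$ have mean zero. For $j=1$, the event $\{N\ge1\}$ is deterministic. If it holds, then $(\sqrt{s_1}-1)^2\le s_1-1$ gives
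$$
\big|\E[p_1^\top r_1\zeta_1]\big|=\big|\E[(\sqrt{s_1}-1)p_1^\top\zeta_1]\big|\le\sigma\sqrt{f_1}\,\|p_1\|\le\sqrt\gamma\,\Pi.
$$
So $|\E[S_4']|\le b\sqrt\gamma\,\Pi$. In $S_4''$ we use $\sum_{t>N}w_{t,j}\le b\beta^{N+1-j}$ and $\|p_j\|\le\|p_{N+1}\|+L\|\theta_{N+1}-\theta_j\|$. By (\ref{self}) and (\ref{lag}),
$$
|S_4''|\le C\sqrt{L(f_{N+1}-f^*)Z_N}+CLV\le\tfrac12(f_{N+1}-f^*)+CLV.
$$

Insert these estimates in (\ref{desc}) and take expectations. With (\ref{gain}) and (\ref{moments}), we obtain
$$
\frac12\E[f_{N+1}-f^*]+\Big(\frac1{9R}-C\sqrt\gamma\Big)\Pi\le\Delta.
$$
Fix $\gamma\le\gamma_0$ so that $C\sqrt\gamma\le1/(18R)$. Then $\Pi\le18R\Delta$ and $\E[f_{N+1}]\le f^*+2\Delta\le2f_1$.
\end{proof}

We now prove the theorem. Let $Y_t=Y(\theta_t;\xi_t)$. On each sample path, at least one of four cases occurs.

\emph{Case 1: $N=T$.} Then $\G_T\le P/T$.

\emph{Case 2: $N<T$, and the first condition in (\ref{stop}) fails at $t=N+1$.} Then
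$$
\G_T\le\|p_{N+1}\|^2\le\gamma^{-1}(L+f_{N+1})\sigma^2.
$$

\emph{Case 3: $Z_N>\gamma$.} Since $\G_T\le\|p_t\|^2$ for all $t\le N$,
$$
\G_T\le\gamma^{-1}\sum_{t\le N}\|p_t\|^2\|\zeta_t\|^2.
$$

\emph{Case 4: $Z_N\le\gamma$ and $\min_ir_{N+1,i}<\frac14$.} Then $N\ge1$ and $\min_ir_{N,i}\ge\frac14$. For $t\le N$, Lemma \ref{lem:path}(iv) gives
$$
\sqrt{\G_T}\,\|\theta_t-\theta_{N+1}\|\le\sum_{j\le N}\|p_j\|\|d_j\|\le7R^3.
$$
If $t\in\Bad$, then $y=\theta_{N+1}$ is admissible in the definition of $Y_t$, so $\G_T\le49R^6Y_t$. By Lemma \ref{lem:path}(iii),
$$
\G_T\le49R^6\Big(Y_1+12R\sum_{t\le N}\|p_t\|^2Y_t\Big).
$$

The four upper bounds are nonnegative on every path, so $\G_T$ is at most their sum. By Lemma \ref{lem:Y} and (\ref{pre}), $\E[Y_1]\le64\sigma^2f_1$, and $\E_t[Y_t]\le64R^2\sigma^2$ on $\{t\le N\}$. Together with (\ref{moments}), this gives
$$
\E[\G_T]\le\frac\Pi T+C\sigma^2\big(L+\E[f_{N+1}]+f_1+\Pi\big).
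$$
By Lemma \ref{lem:descent} and $\Delta\le f_1$, the right side is at most $C(\Delta/T+L\sigma^2+f_1\sigma^2)$. This is (\ref{main}) for $\eta=c=1$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Given $f$, $\theta_1$ and a random vector $\zeta$, the \emph{additive model} is the recursion (\ref{sgem}) run with $s_t=1+f(\theta_t)$ and $g_t=\nabla f(\theta_t)+\zeta_t$, where the $\zeta_t$ are independent copies of $\zeta$. We first show that this model is a limit of admissible problems.

\begin{lemma}\label{lem:add}
Suppose that $\nabla f$ is $L$-Lipschitz, $\inf f>0$ and $f(\theta_1)<M$. Let $\zeta$ be symmetric with $\|\zeta\|\le\sigma$. Then $\W_T$ is at least the value of $\E[\G_T]$ in the additive model.
\end{lemma}

\begin{proof}
Let $\chi_k$ be the $2\pi$-periodic primitive of $\tanh(k\cos x)$ with mean zero, so $|\chi_k|\le\pi$. Let $\phi$ be uniform on $[0,2\pi)$ and independent of $\zeta$. With $\xi=(\zeta,\phi)$, set
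$$
f(\theta;\xi)=f(\theta)+k^{-1}\chi_k(k\zeta^\top\theta+\phi).
$$
For large $k$ this problem satisfies Assumption \ref{asp}. Conditionally on the past and on $\zeta_t$, the phase $k\zeta_t^\top\theta_t+\phi_t$ is uniform modulo $2\pi$. So the iterates have the same law as those of the recursion with
$$
s_t=1+f(\theta_t)+k^{-1}\chi_k(\phi_t),\qquad g_t=\nabla f(\theta_t)+\tanh(k\cos\phi_t)\zeta_t.
$$
As $k\to\infty$, the first $T$ iterates of this recursion converge almost surely to those of the additive model with noise $\operatorname{sign}(\cos\phi_t)\zeta_t$. This noise has the law of $\zeta$, and Fatou's lemma concludes the proof.
\end{proof}

{\bf Step 1: large learning rates.} Suppose $L\ge32b$. Put $\varepsilon^2=LM/(32bR^2)$ and $\rho=8\varepsilon/L$. Then
$$
16b(1+\varepsilon^2)\le L,\qquad \varepsilon\rho\le M/4.
$$
In $\R^T$, generate points $\theta_1=0,\theta_2,\dots,\theta_T$ by (\ref{sgem}) from the data $s_t=1+M/2$ and $g_t=\varepsilon e_t$. Coordinate $j$ stays at zero through time $j$ and never increases afterwards. Also $\varepsilon/b\le u_{j,j}\le\varepsilon$ and $h_{j,j}\ge1/(1+\varepsilon^2)$. For $t>j$, therefore,
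$$
\|\theta_t-\theta_j\|\ge\frac{\varepsilon}{b(1+\varepsilon^2)}\ge2\rho.
$$
So the open balls of radius $\rho$ about these points are disjoint. Define
$$
f(\theta)=\frac M2+\varepsilon\sum_{t\le T}e_t^\top(\theta-\theta_t)\Big(1-\frac{\|\theta-\theta_t\|^2}{\rho^2}\Big)_+^2.
$$
The function $x_1(1-\|x\|^2)_+^2$ is $C^1$. In the unit ball its Hessian has norm at most $12\|x\|(1-\|x\|^2)+8\|x\|^3\le8$. So $\nabla f$ is Lipschitz with constant $8\varepsilon/\rho=L$, and $M/4\le f\le3M/4$. Moreover $f(\theta_t)=M/2$ and $\nabla f(\theta_t)=\varepsilon e_t$. Noiseless SGEM on $f$ thus visits exactly these points, and $\W_T\ge\varepsilon^2$. This proves the last assertion of the theorem, and (\ref{lower}) for $L\ge32b$.

{\bf Step 2: reductions.} Now let $L<32b$. Decreasing $L$ or $\sigma$ only shrinks the class of problems. Replacing $L$ by $\min\{L,1/R\}$ changes the right side of (\ref{lower}) by a factor of at most $32bR$, so we assume $L\le1/R$. Since
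$$
(L+M)\min\{\sigma^2,L,M\}\ge\min\{(L+M)\sigma^2,LM\},
$$
we may also assume $\sigma^2\le\min\{L,M\}$. It remains to prove the three bounds
$$
C\W_T\ge\min\{LM,M/T\},\qquad C\W_T\ge M\sigma^2,\qquad C\W_T\ge L\sigma^2.
$$
For the last two we may take $\sigma>0$.

{\bf Step 3: the term $M/T$.} Let $\psi$ be the odd function with $\psi'(x)=\min\{1,(3/2-|x|)_+\}$, so $|\psi|\le1$. For $0<\varepsilon^2\le LM/4$, take $n=1$, $\theta_1=0$ and
\begin{equation}\label{ramp}
f(\theta)=\frac M2+\frac M4\,\psi\Big(\frac{4\varepsilon\theta}M\Big).
\end{equation}
Then $M/4\le f\le3M/4$, $|f'|\le\varepsilon$, and $f'$ is $L$-Lipschitz. Also $f'=\varepsilon$ for $|\theta|\le M/(8\varepsilon)$. Without noise, $|d_t|\le R\varepsilon$. If $\varepsilon^2=\min\{LM/4,M/(8RT)\}$, the first $T$ iterates stay in this interval, so $\W_T\ge\varepsilon^2$.

{\bf Step 4: the term $M\sigma^2$.} Use (\ref{ramp}) in the additive model, with $\zeta=\pm\sigma$ equally likely. Take $\varepsilon^2=\alpha M\sigma^2$, where $0<\alpha\le\min\{1/4,1/\kappa\}$. Then $\varepsilon^2\le LM/4$ and $\varepsilon\le\sigma\le1$. In this step $C$ does not depend on $\alpha$.

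We have $|u_t|\le2$, $s_t\le R^2$ and $\E_t[u_t^2]\ge\sigma^2/b^2$. In the additive model, $r_t$ is determined by $\zeta_1,\dots,\zeta_{t-1}$. So (\ref{rdrop}) gives $\E_t[r_t-r_{t+1}]\ge r_t\sigma^2/(6R^2b^2)$, and
\begin{equation}\label{sumr}
\E\Big[\sum_{t\ge1}r_t\Big]\le\frac{6R^3b^2}{\sigma^2}.
\end{equation}
Also $d_t^2=2r_{t+1}(r_t-r_{t+1})\le r_t^2-r_{t+1}^2$, which is the energy stability of \cite{LT20,LT22}. Thus $\sum_td_t^2\le R^2$.

Let $\Psi(\theta)=\int_0^\theta\sqrt{1+f(x)}\,dx$. Then $|\Psi(\theta)|\ge|\theta|$, $|\Psi''|\le\varepsilon$ and $\Psi'(\theta_t)d_t=-r_{t+1}u_t$. Taylor's formula and $|u_t-z_t|\le\varepsilon$ give
\begin{equation}\label{disp}
|\theta_{k+1}|\le\varepsilon R^2+\varepsilon\sum_{t\ge1}r_t+\Big|\sum_{t\le k}r_{t+1}z_t\Big|.
\end{equation}
We compare the last sum with the martingale $H_k=\sum_{j\le k}W_jr_j\zeta_j$. Put $\tilde r_t=r_t$ for $t\le k+1$ and $\tilde r_t=0$ otherwise. This sequence is nonincreasing, and
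$$
\sum_{t\le k}r_{t+1}z_t=\sum_{j\le k}\zeta_j\sum_{l\ge0}w_{j+l,j}\,\tilde r_{j+l+1}.
$$
Therefore
$$
\Big|\sum_{t\le k}r_{t+1}z_t-H_k\Big|\le\sigma\sum_{l\ge0}\beta^l\sum_{j\le k}(\tilde r_j-\tilde r_{j+l+1})\le\sigma R\sum_{l\ge0}(l+1)\beta^l\le Rb^2.
$$
By Doob's inequality and (\ref{sumr}), $\E[\sup_kH_k^2]\le4b^2\sigma^2R\,\E[\sum_tr_t]\le C$. So (\ref{disp}) gives $\E[\sup_t|\theta_t|]\le C(1+\varepsilon/\sigma^2)$. By Markov's inequality and $\sigma^2\le M$,
$$
\PP\Big(\sup_t|\theta_t|>\frac M{8\varepsilon}\Big)\le C\Big(\frac\varepsilon M+\frac{\varepsilon^2}{M\sigma^2}\Big)\le C(\sqrt\alpha+\alpha).
$$
Fix $\alpha$ so that this is at most $1/2$. Then $\G_T=\varepsilon^2$ with probability at least $1/2$, and Lemma \ref{lem:add} gives $\W_T\ge\alpha M\sigma^2/2$.

{\bf Step 5: the term $L\sigma^2$.} Set
$$
J=\Big\lfloor\frac1{RL}\Big\rfloor\ge\frac1{2RL},\qquad \rho=\frac{\sigma\sqrt J}{6Rb},\qquad \varepsilon=L\rho.
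$$
Then
$$
RJ\varepsilon\le\rho,\qquad L\rho^2\le\frac{\sigma^2}{36},\qquad \frac{L\sigma^2}{72R^3b^2}\le\varepsilon^2\le\sigma^2.
$$
On $\R^n$, take $\theta_1=2\rho e_1$ and
$$
f(\theta)=\frac M4+\begin{cases}\frac L2\|\theta\|^2,&\|\theta\|\le\rho,\\ \varepsilon(\|\theta\|-\rho/2),&\|\theta\|>\rho.\end{cases}
$$
The gradient is $L$ times the projection of $\theta$ onto the ball of radius $\rho$. It is $L$-Lipschitz, and its norm is at most $\varepsilon$, with equality for $\|\theta\|\ge\rho$. Also $f<M$ on the ball of radius $2\rho$.

Use the additive model with $\zeta=\pm\sigma e_I$, where the sign is symmetric and $I$ is independent and uniform on $\{2,\dots,n\}$. For large $n$, the indices $I_1,\dots,I_T$ are distinct with probability at least $1/2$. We claim that on this event $\|\theta_t\|\ge\rho$ for all $t\le T$.

Write $d_k=-h_k(u_k-z_k)-h_kz_k$. The first part has norm at most $R\varepsilon$, so its sum over at most $J$ steps has norm at most $\rho$. The second part has no component along $e_1$. This proves the claim for $t\le J+1$.

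Let $J+1<t\le T$, and suppose $\|\theta_t\|<\rho$. For $t-J\le j<t$,
$$
f_j\le f_t+\varepsilon JR(\varepsilon+\sigma)\le M+2\sigma^2/L\le M+2,
$$
so $s_j\le3R^2$. Let $i=I_j$. Since the gradient is a multiple of $\theta$, we have $\theta_{k,i}=0$ for $k\le j$ and $u_{k,i}=0$ for $k<j$. Thus $r_{j,i}=r_{1,i}\ge1$ and $|u_{j,i}|\le\sigma\le1$, which gives $h_{j,i}\ge1/(3R)$.

The $i$-th entries of $h_kz_k$ vanish for $k<j$, and for $j\le k<t$ they are nonnegative multiples of $\zeta_{j,i}$. Hence their sum over $t-J\le k<t$ has modulus at least $h_{j,i}w_{j,j}\sigma\ge\sigma/(3Rb)$. Project onto the $J$ coordinates $I_{t-J},\dots,I_{t-1}$, in which $\theta_{t-J}$ vanishes. We obtain
$$
\|\theta_t\|\ge\frac{\sigma\sqrt J}{3Rb}-\rho=\rho,
$$
a contradiction. The claim follows, and Lemma \ref{lem:add} gives $\W_T\ge\varepsilon^2/2\ge L\sigma^2/C$. This completes the proof of Theorem \ref{thm:lower}. \qed

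\end{document}
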